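# Pruning DNNs without losing the margin

Claude

*Autonomous unpublished manuscript*

## Abstract

Smart pruning algorithms look for sparse layers that reproduce the responses of a DNN on its training set. The margin guarantees of the DNN also depend on the spectral norms of its layers, which these algorithms do not control. We ask how many weights must survive if the spectrally normalised margin is to survive. We prove that a $d_2\times d_1$ layer can be pruned to $O(r(d_1+d_2))$ weights with no error on a given $r$-dimensional subspace and no increase in spectral norm, and that this is optimal. It follows that every ReLU network can be pruned to $O(m^3)$ weights per inner layer, whatever its width and depth, with no loss of margin on $m$ training samples. For one hidden layer, two classes and input dimension at most $m$, we determine the tradeoff: keeping a fraction $1-\delta\ge 1/2$ of the margin takes $\Theta(m^2\min\{m,\delta^{-2}\})$ weights in the worst case. For data of intrinsic dimension $k$, the cost of keeping half the margin has the sharp exponent $2k$.

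## 1 Introduction

Most of the weights of a trained deep neural network can often be removed with little effect on its accuracy. Hard thresholding deletes the small weights and relies on retraining. Smart pruning algorithms, such as Net-Trim [2] and the FeTa algorithm of Pitas, Davies and Vandergheynst [1], fit a new sparse matrix to the response of each layer.

The authors of [1] study the effect of pruning through the classification score divided by the product of the spectral norms of the layers. This normalised margin certifies robustness and controls the generalization error [3, 4]. Their bounds treat pruning as a perturbation that uses up margin, and they worsen with depth and with the dimension of the data manifold. This leaves open whether any margin has to be used up. *How sparse can a network be made while keeping its normalised margin?*

Several works bound the output error of a compressed network [5, 6, 7], but they do not preserve its spectral norms. Closest to our network results is the work of Jacot et al. [8] on weight decay. Using Carathéodory's theorem, they show that $m(m+1)$ neurons per layer suffice for the optimal Frobenius norms, and that quadratically many can be needed. On the side of lower bounds, a two-layer network needs $\Omega(m)$ neurons for constant normalised margin on random data [9], and smooth interpolation in dimension $d_0$ needs about $md_0$ parameters [10]. For $d_0\le m$, these lower bounds stop at $m^2$ weights.

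There has also been work on sparsifying a single matrix. Entrywise sampling approximates a matrix of rank $r$ to relative spectral error $\epsilon$ with $O(\epsilon^{-2}r(d_1+d_2)\log(d_1+d_2))$ entries [11], which says nothing at $\epsilon=0$. Degree preserving graph sparsifiers keep the leading singular pair of a normalised nonnegative matrix exactly [12, 13]. Closest to our layer result, Babecki, Steinerberger and Thomas [14] study subgraphs that keep several Laplacian eigenpairs. They predict the sparsity by a dimension count, and show that in their setting the spectral constraint can defeat this count.

### 1.1 Contributions

- We give an algorithm, NormTrim, that extends any linear map on an $r$-dimensional subspace to a matrix with **the same norm** and $O(r(d_1+d_2))$ nonzero entries. This sparse Hahn–Banach theorem is optimal up to the constant.
- We prune any ReLU network to $O(m^3)$ weights per inner layer, without changing its training outputs or increasing any spectral norm. The cubic order is necessary at every depth.
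- We show that $\Theta(m^2\min\{m,\delta^{-2}\})$ weights are necessary and sufficient to keep a fraction $1-\delta$ of the margin with one hidden layer. The lower bound holds for two classes and constant margin, and allows any width and any retraining.
- We give a sharp form of the link between intrinsic dimension and prunability proposed in [1].

### 1.2 Notation and Definitions

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_*$ for the nuclear norm. The number of nonzero entries is $\mathrm{nnz}(\cdot)$, the entrywise product is $\odot$, and $\rho(t)=\max(0,t)$. The symbols $c,c_i,C_0,C_1,C_2,K$ denote positive absolute constants. We read $0^{-2}$ as $\infty$.

A set $\mathcal X$ is *$C_M$-regular of dimension $k$* if, for every $0<\epsilon\le C_M$, it is covered by at most $(C_M/\epsilon)^k$ balls of radius $\epsilon$. As in [1], this is the only property of the data manifold that is used.

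## 2 Hard Thresholding and Retraining

A training set consists of $m$ pairs $(x_i,y_i)$, with $x_i\in\mathcal X\subseteq\mathbb R^{d_0}$ and $y_i\in\{1,\dots,N_y\}$. A network of depth $L\ge2$ is

$$f(x)=W_L\,\rho(W_{L-1}\cdots\rho(W_1x)),\qquad W_l\in\mathbb R^{d_l\times d_{l-1}},\quad d_L=N_y .$$

We put $\Pi(f)=\prod_l\|W_l\|$ and $\mathrm{nnz}(f)=\sum_l\mathrm{nnz}(W_l)$. A pruned network is denoted by $g$ and its matrices by $U_l$. As in Net-Trim and FeTa, the positions and values of its nonzero weights may be chosen freely.

**Definition 2.1** (Score). The score of $(x,y)$ is $o_f(x,y)=\min_{j\ne y}(f(x)_y-f(x)_j)/\sqrt2$.

**Definition 2.2** (Normalised margin). The margin of $f$ is $\gamma(f)=\min_i o_f(x_i,y_i)/\Pi(f)$.

The function $o_f(\cdot,y)/\Pi(f)$ is 1-Lipschitz. Hence every point at distance less than $\gamma(f)$ from $x_i$ receives the label $y_i$.

For two classes we use labels $\pm1$, a scalar output and the score $yf(x)$. The maps $(f_1,f_2)\mapsto(f_1-f_2)/\sqrt2$ and $f\mapsto(f,-f)/\sqrt2$ pass between the two conventions. They keep the scores and the hidden layers, and do not increase $\Pi$.

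Hard thresholding can be far from optimal for the margin, even with perfect retraining.

**Proposition 2.1.** *For every $d$ there are two training samples in $\mathbb R^d$ and a two-layer network of margin $1/2$ with the following properties. A first layer with $2d$ weights keeps the whole margin. If hard thresholding leaves $s$ weights in the first layer, then the margin after any retraining is at most $(4s/d^2)^{1/4}$.*

*Proof.* Let $x$ be the unit vector with $x_j\propto2^{-j/(2d)}$, so that $x_j^2\le2/d$. Give $\pm x$ the labels $\pm1$. Let $W_1$ consist of the blocks $xx^T/\sqrt2$ and $-xx^T/\sqrt2$, and let $W_2=(x^T,-x^T)/\sqrt2$. The margin is $1/2$, and it is unchanged when $xx^T$ is replaced by $I$.

Suppose that column $t$ is the last nonempty column after thresholding. Then all entries with $i+j\le t+1$ survive in both blocks, so $s\ge t^2$. The retrained network sees only the first $t$ coordinates, so $|g(x)|\le\Pi(g)\sqrt{2t/d}$. ∎

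## 3 The NormTrim algorithm

### 3.1 Matching the layer response

Let $W\in\mathbb R^{d_2\times d_1}$ be a layer whose inputs span a subspace $\mathcal V$ of dimension $r$. Linear algebra gives a matrix with $rd_2$ nonzero entries that agrees with $W$ on $\mathcal V$, but its norm may be large. For example, take $a=(1,\dots,1)^T/\sqrt{d_1}$ and $W=a^T$. The matrix $U=\sqrt{d_1}\,e_1^T$ has the smallest $\ell_1$ norm among all solutions of $Ua=Wa$, yet $\|U\|=\sqrt{d_1}\|W\|$. So zero training error alone does not protect the margin.

### 3.2 Orthogonal decomposition

Let $P$ and $P'$ be the orthogonal projections onto $\mathcal V$ and $W\mathcal V$. We look for $U=WP+E$ with

$$EP=0,\qquad P'E=0. \tag{1}$$

The first condition preserves the response. Together, the two conditions make $WP$ and $E$ act between orthogonal pairs of subspaces, so that

$$\|U\|=\max\{\|WP\|,\|E\|\}. \tag{2}$$

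A perturbation as large as $WP$ itself therefore costs nothing. It remains to cancel most entries of $WP$ with such a perturbation.

### 3.3 Sparsification

We remove a constant fraction of the entries at a time by partial colouring. This scheme comes from the graph sparsifiers of Reis and Rothvoss [15], and has been combined with degree constraints in [12, 13]. Write $d=d_1+d_2$. If $WP=0$ we return $U=0$.

> **Algorithm 1: NormTrim**
>
> 1. Set $U\gets WP/\|WP\|$. Let $R_i$ and $R'_j$ be the $\ell_1$ norms of its rows and columns.
> 2. While $s=\mathrm{nnz}(U)>Krd$:
>    - Set $\sigma^2=2rd/s$ and $\mathcal E=\{(i,j):U_{ij}\neq0,\ |U_{ij}|\max(R_i,R'_j)\le\sigma^2\}$.
>    - Find $\Xi\in[-1,1]^{\mathcal E}$ with at least $|\mathcal E|/4$ entries equal to $-1$, such that (i) $E=U\odot\Xi$ satisfies (1), (ii) $|U|\odot\Xi$ has zero row and column sums, and (iii) $\|E\|\le4C_0\sigma$.
>    - Set $U\gets U+E$.
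> 3. Return $\|WP\|\,U$.

**Theorem 3.1.** *For every $W\in\mathbb R^{d_2\times d_1}$ and every $r$-dimensional subspace $\mathcal V\subseteq\mathbb R^{d_1}$, Algorithm 1 returns a matrix $U$ with*

$$UP=WP,\qquad\|U\|=\|WP\|\le\|W\|,\qquad\mathrm{nnz}(U)\le Kr(d_1+d_2).$$

*For every $r\le\min(d_1,d_2)$ there are $W$ and $\mathcal V$ for which $UP=WP$ and $\|U\|\le\|W\|$ force $\mathrm{nnz}(U)\ge r\max(d_1,d_2)$.*

Appendix A contains the proof. In exact real arithmetic, the algorithm makes $O(\log d)$ calls to the randomised polynomial time routine of [16]. The constant $K$ given by the proof is large, and we make no claim about practical performance.

## 4 Pruning the whole network

We now remove neurons as well as weights, which eliminates the dependence on the hidden widths.

**Theorem 4.1.** *Let $f$ be a network of depth $L$, let $x_1,\dots,x_m$ be inputs, and let $0\le\eta\le1$. Put $h=\min\{m(m+1),\lceil18m/\eta^2\rceil\}$. There is a network $g$ of depth $L$, with at most $h$ neurons in each hidden layer, such that*

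$$g(x_i)=f(x_i)\ \text{ for all } i,\qquad\|U_l\|\le(1+\eta)\|W_l\|\ \text{ for all } l,$$

*and $\mathrm{nnz}(g)\le Km(d_0+N_y+2Lh)$. In particular, if $\gamma(f)>0$ and $0\le\delta<1$, then $\gamma(g)\ge(1-\delta)\gamma(f)$ can be achieved with*

$$\mathrm{nnz}(g)=O\big(m(d_0+N_y)+Lm^2\min\{m,L^2\delta^{-2}\}\big).$$

The proof is in Appendix B. Selecting neurons alone would leave $h^2$ weights between two hidden layers, which is of order $m^4$ when $\eta=0$. NormTrim lowers this to $O(mh)$.

Fitting $m$ labels imposes only $m$ conditions, so one might expect far fewer weights to suffice. The next theorem shows that they do not.

**Theorem 4.2.** *Let $m\ge4$ and $0\le\delta\le1/2$. There are a two-class training set of size $m$ in the unit ball of $\mathbb R^{d_0}$, with $d_0\le m$, and a two-layer network $f$ with $\gamma(f)\ge1/7$, such that every two-layer network $g$ of any width with $\gamma(g)\ge(1-\delta)\gamma(f)$ satisfies*

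$$\mathrm{nnz}(U_1)\ge c\,m^2\min\{m,\delta^{-2}\}.$$

The proof is in Appendix C. Since $d_0\le m$, such a network also has at least $c\,m\min\{m,\delta^{-2}\}$ neurons. For $L=2$, Theorem 4.1 is thus optimal in both weights and neurons over this whole range of $\delta$. Half of the margin costs order $m^2$ weights, while all but a fraction $m^{-1/2}$ of it costs order $m^3$.

When the outputs are to be reproduced exactly, extra depth does not help.

**Theorem 4.3.** *For every sufficiently large $m$ and every $L\ge2$, there are $m$ inputs and a network $f$ of depth $L$, with $d_0,N_y\le m$, having the following property. Every network $g$, of any depth and any widths, with $g(x_i)=f(x_i)$ for all $i$ and $\Pi(g)\le\Pi(f)$ satisfies $\mathrm{nnz}(g)\ge cm^3$.*

The proof is in Appendix D.

## 5 Generalization Error

Suppose that $\mathcal X$ is $C_M$-regular of dimension $k$, and fix $\gamma>0$. By [3], with probability at least $1-p$, a classifier with margin $\gamma$ on $m$ independent samples has generalization error at most

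$$\sqrt{\frac{2^{k+1}\ln2\cdot N_y\,(C_M/\gamma)^k}{m}}+\sqrt{\frac{2\ln(1/p)}m}.$$

The bounds of [1] subtract a pruning term from $\gamma$ in this expression. For the network of Theorem 4.1 with $\eta=0$, nothing has to be subtracted. We next bound the size of the pruned network in terms of the manifold instead of the sample size.

**Theorem 5.1.** *Let $\mathcal X$ be $C_M$-regular of dimension $k$, and let $0<\epsilon\le C_M$. Every network $f$ can be pruned to a network $g$ of the same architecture, with $\|U_l\|\le\|W_l\|$ and*

$$\mathrm{nnz}(U_l)\le K(2C_M/\epsilon)^k(d_{l-1}+d_l),\qquad\sup_{x\in\mathcal X}\|f(x)-g(x)\|\le2\epsilon\,\Pi(f).$$

All layers are pruned here, yet the normalised error does not grow with depth. The statement also holds, with the same proof, for any 1-Lipschitz activations.

**Theorem 5.2.** *Let $\mathcal X$ be $C_M$-regular of dimension $k$. Suppose that $f$ has margin $\gamma>0$ on a training set of any size containing at least two labels, and put $M=(8C_M/\gamma)^k$. There is a network $g$ of the same depth with*

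$$\gamma(g)\ge\gamma/2,\qquad\mathrm{nnz}(g)=O\big(M(d_0+N_y)+L^3M^2\big).$$

*Conversely, for every $k$ and arbitrarily large $C_M/\gamma$, there are examples with $L=N_y=2$ and $d_0\le M$ in which every two-layer network of margin at least $\gamma/2$ has at least $c\,(C_M/(7\gamma))^{2k}$ weights.*

Both proofs are in Appendix E. The experiments of [1] suggest that data of higher intrinsic dimension make networks less robust to hard thresholding. Theorem 5.2 shows that, in the worst case, no pruning method avoids a dependence on the dimension, and it identifies the exponent.

## 6 Conclusion

A layer can be pruned to order $r(d_1+d_2)$ weights at no cost in response or spectral norm. For whole networks, keeping the training outputs and the norms has a cubic price in the sample size. With one hidden layer, giving up a fraction $\delta$ of the margin replaces one factor of $m$ by $\min\{m,\delta^{-2}\}$.

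Our lower bounds concern worst-case data. The one for the margin is proved only for $L=2$, and we do not know whether the dependence on $L$ in Theorem 4.1 is optimal.

## Appendix

### A. Proof of Theorem 3.1

We first recall two results from discrepancy theory. We then show that each step of Algorithm 1 is possible and add up the perturbations. The lower bound comes last.

**Theorem A.1** ([17, Theorem 1.4]). *Let $\xi_e$ be finitely many independent real random variables with finite support, and let $u_e$ be vectors. There is an outcome $(\varepsilon_e)$ of $(\xi_e)$ with*

$$\Big\|\sum_e(\mathbb E\xi_e-\varepsilon_e)u_eu_e^T\Big\|\le4\Big\|\sum_e\mathrm{Var}(\xi_e)(u_eu_e^T)^2\Big\|^{1/2}.$$

**Theorem A.2** ([16, Theorem 6], special case). *There is a constant $C_0\ge1$ with the following property. Let $\mathcal K\subseteq\mathbb R^q$ be symmetric and convex, with standard Gaussian measure at least $e^{-2q}$. Let $\mathcal H$ be a subspace of dimension at least $3q/4$. Then a randomised polynomial time algorithm finds a point of $C_0\mathcal K\cap\mathcal H\cap[-1,1]^q$ with at least $q/2$ coordinates in $\{-1,1\}$.*

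Normalise $\|WP\|=1$ and set $K=(88C_0)^2$. Since $WP$ has rank at most $r$, Cauchy–Schwarz gives

$$\sum_iR_i^2+\sum_jR_j'^2\le d\,\|WP\|_F^2\le rd. \tag{3}$$

Each step multiplies the entries of $U$ by the nonnegative numbers $1+\Xi_{ij}$. By condition (ii), the row and column $\ell_1$ norms therefore remain $R_i$ and $R'_j$ throughout.

**One step.** A row or column of $\ell_1$ norm $R>0$ has at most $R^2/\sigma^2$ entries larger than $\sigma^2/R$ in absolute value. By (3), at most $rd/\sigma^2=s/2$ nonzero entries lie outside $\mathcal E$. So $q=|\mathcal E|\ge s/2$. Moreover, in each row or column the squares of the entries in $\mathcal E$ sum to at most $R\cdot\sigma^2/R=\sigma^2$.

Define

$$\mathcal K=\{\Xi\in[-1,1]^{\mathcal E}:\|U\odot\Xi\|\le4\sigma\}.$$

For $(i,j)\in\mathcal E$ put $u_{ij}=|U_{ij}|^{1/2}(e_i,\mathrm{sign}(U_{ij})e_j)\in\mathbb R^{d_2+d_1}$. The upper right block of $u_{ij}u_{ij}^T$ is $U_{ij}e_ie_j^T$, and

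$$(u_{ij}u_{ij}^T)^2\preceq4U_{ij}^2\,(e_ie_i^T\oplus e_je_j^T).$$

Given $p\in[0,1]^{\mathcal E}$, apply Theorem A.1 to Bernoulli variables with means $p_{ij}$. Their variances are at most $1/4$, so the right side is at most $4\sigma$. Passing to the upper right block gives $\varepsilon\in\{0,1\}^{\mathcal E}$ with $p-\varepsilon\in\mathcal K$.

The integer translates of $\mathcal K$ thus cover $\mathbb R^{\mathcal E}$, so $\mathcal K$ has volume at least 1. (This volume argument goes back to [25].) Since $\mathcal K$ lies in the cube, its Gaussian measure is at least $(2\pi e)^{-q/2}\ge e^{-2q}$.

Conditions (i) and (ii) amount to at most $rd+d\le s/8\le q/4$ homogeneous linear equations in $\Xi$. Theorem A.2 gives a solution that satisfies (iii) and has at least $q/2$ entries equal to $\pm1$. Replacing $\Xi$ by $-\Xi$ if necessary, at least $q/4\ge s/8$ entries equal $-1$. So the step is possible, and it leaves at most $7s/8$ nonzero entries.

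**All steps.** The step that comes $t$ places before the last one starts with $s>(8/7)^tKrd$. The total perturbation therefore has norm at most

$$4C_0\sqrt{2/K}\sum_{t\ge0}(7/8)^{t/2}\le88C_0/\sqrt K=1.$$

It satisfies (1), so $UP=WP$, and (2) gives $\|U\|=1$.

**Lower bound.** Suppose that $d_1\ge d_2$. Choose orthonormal vectors $a_1,\dots,a_r\in\mathbb R^{d_1}$ with no zero coordinates. Let $\mathcal V$ be their span and let $W=\sum_ie_ia_i^T$. For $i\le r$, row $i$ of $U$ has norm at most 1 and inner product 1 with $a_i$, so it equals $a_i^T$. Hence $\mathrm{nnz}(U)\ge rd_1$.

If $d_2>d_1$, choose such vectors in $\mathbb R^{d_2}$, and take $W=\sum_ia_ie_i^T$ and $\mathcal V=\mathrm{span}(e_1,\dots,e_r)$. The first $r$ columns of $U$ must then be $a_1,\dots,a_r$. ∎

### B. Proof of Theorem 4.1

We select neurons so as to control two Gram matrices per layer, and then reconnect the layers with NormTrim.

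**Theorem B.1** ([18]). *Let $v_i\in\mathbb R^q$ be finitely many vectors, and let $t>1$. There are weights $s_i\ge0$, at most $\lceil t^2q\rceil$ of them nonzero, with*

$$\sum_iv_iv_i^T\preceq\sum_is_iv_iv_i^T\preceq\Big(\frac{t+1}{t-1}\Big)^2\sum_iv_iv_i^T.$$

Let $A_0=[x_1,\dots,x_m]$, $Z_l=W_lA_{l-1}$ and $A_l=\rho(Z_l)$. For each hidden layer there is a nonnegative diagonal matrix $\Lambda_l$, with at most $h$ nonzero entries, such that

$$\|\Lambda_lZ_l\alpha\|\le(1+\eta)\|Z_l\alpha\|,\qquad\|A_l\alpha\|\le\|\Lambda_lA_l\alpha\|\qquad\text{for all }\alpha\in\mathbb R^m. \tag{4}$$

For the bound $\lceil18m/\eta^2\rceil$, apply Theorem B.1 to the rows of $[Z_l\ A_l]$ with $t=3/\eta$, and take $\Lambda_l=\mathrm{diag}(\sqrt{s_i})$. Here $(t+1)/(t-1)\le1+\eta$.

For the bound $m(m+1)$ we argue as in [8]. The pair $(Z_l^TZ_l,A_l^TA_l)$ is a sum of one term per neuron, in a vector space of dimension $m(m+1)$. Carathéodory's theorem for cones rewrites it as a nonnegative combination of at most $m(m+1)$ of these terms. Taking square roots of the coefficients gives (4) with $\eta=0$.

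Set $\Lambda_0=I$ and $\Lambda_L=I$. For $1\le l\le L$, (4) gives

$$\|\Lambda_lZ_l\alpha\|\le(1+\eta)\|W_l\|\,\|\Lambda_{l-1}A_{l-1}\alpha\|.$$

So $\Lambda_{l-1}A_{l-1}\alpha\mapsto\Lambda_lZ_l\alpha$ is a well defined linear map. It has norm at most $(1+\eta)\|W_l\|$, and its domain has dimension at most $m$.

Discard the coordinates on which $\Lambda_l$ vanishes, and let $h_l$ be the number that remain. Extend the map by zero on the orthogonal complement of its domain and apply Theorem 3.1. This gives $U_l$ with

$$U_l\Lambda_{l-1}A_{l-1}=\Lambda_lZ_l,\qquad\|U_l\|\le(1+\eta)\|W_l\|,\qquad\mathrm{nnz}(U_l)\le Km(h_{l-1}+h_l).$$

Since $\rho(\Lambda_lZ_l)=\Lambda_lA_l$, induction shows that the new network has hidden activations $\Lambda_lA_l$ and outputs $Z_L$. Summing over $l$ gives the bound on $\mathrm{nnz}(g)$. For the margin, take $\eta=\delta/L$ and use $(1+\delta/L)^{-L}\ge1-\delta$. ∎

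### C. Proof of Theorem 4.2

The training set is built so that a nearly optimal first layer must do two things. In suitable coordinates, its neurons must be close to vectors with two nonzero entries, which we view as edges of a graph. Their Gram matrix must also be close to a prescribed matrix that no graph with few edges approximates. A rotation of the inputs then makes each edge cost $\Omega(m)$ weights. We prove one lemma for each requirement and then assemble the example.

Lemma C.1 uses the tendency of sparse random measurements to favour coordinate vectors in $\ell_1$, as in [20]. Lemma C.2 is a rigidity statement in the spirit of [21]. Blocks of size about $\delta^{-2}$ also appear in lower bounds for graph sketches [19].

We need the following known facts. Here $\varepsilon$ is a vector of independent uniform signs.

- **(F1)** [22] For every $v$, we have $\mathbb E|\langle\varepsilon,v\rangle|\ge\|v\|/\sqrt2$.
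- **(F2)** [23] If $F$ is convex and $\lambda$-Lipschitz, then $\mathbb P(|F(\varepsilon)-\mathrm{med}\,F|\ge t)\le4e^{-t^2/(16\lambda^2)}$.
- **(F3)** [24, Theorem 4.4.5] A $D\times D$ matrix with independent centred entries in $[-1,1]$ has norm at most $C_1\sqrt D$ with probability at least $3/4$.
- **(F4)** [24, Theorem 4.6.1] The empirical second moment matrix of $Cn$ independent isotropic subgaussian vectors in $\mathbb R^n$ is within $0.1$ of $I$ in norm with probability at least $0.9$, once $C$ is large enough in terms of the subgaussian constant.

For $v\in\mathbb R^n$, let $\theta(v)=(\|v\|^2-\|v\|_\infty^2)^{1/2}$ be its distance to the nearest coordinate axis.

**Lemma C.1.** *For every $n$ there are $N=C_2n$ vectors $z_j\in[-11,11]^n$ such that $\chi(v)=\frac1N\sum_j|\langle z_j,v\rangle|$ satisfies, for all $i$ and $v$,*

$$\chi(e_i)=1,\qquad\chi(v)\ge\|v\|+\frac{\theta(v)}{20},\qquad\frac1N\sum_j\langle z_j,v\rangle^2\le16\|v\|^2.$$

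*Proof.* Let $X\in\mathbb R^n$ have independent coordinates, equal to $1$ and to $-1$ with probability $1/20$ each, and to $0$ otherwise. Put $\bar\chi(v)=10\,\mathbb E|\langle X,v\rangle|$. This is a norm, and $\bar\chi(v)\le\sqrt{10}\|v\|$.

For a unit vector $v$, let $Y=\sum_iX_i^2v_i^2\le1$. By (F1), $\bar\chi(v)\ge10\,\mathbb E\sqrt Y/\sqrt2$. We have $\mathbb E\sqrt Y\ge\mathbb EY=1/10$. Jensen's inequality also gives

$$\mathbb E\sqrt Y=\frac1{10}\sum_{i:v_i\ne0}v_i^2\,\mathbb E[Y^{-1/2}\mid X_i\ne0]\ge\frac1{10}\big(\|v\|_\infty^2+0.1\big)^{-1/2}.$$

Hence, for unit vectors,

$$\bar\chi(v)\ge1/\sqrt2\ \text{ always},\qquad\bar\chi(v)\ge1.19\ \text{ if }\|v\|_\infty\le1/2. \tag{5}$$

Define $\phi_0(X,v)=|\langle X,v\rangle|$ and, for $1\le i\le n$,

$$\phi_i(X,v)=\mathbf 1\{X_i=0\}\,|\langle X,v\rangle|+X_i\langle X,v\rangle .$$

Draw $N=C_2n$ independent copies of $X$, and write $\hat{\mathbb E}$ for the sample mean. If $C_2$ is a large enough integer, then with positive probability, for all $v$ and all $0\le i\le n$,

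$$\hat{\mathbb E}\langle X,v\rangle^2\le0.11\|v\|^2,\qquad10\,|(\hat{\mathbb E}-\mathbb E)\phi_i(X,v)|\le10^{-3}\|v\|. \tag{6}$$

Indeed, the first bound is (F4). It makes the sample means of $\phi_i$ 1-Lipschitz in $v$, as the true means are. For a fixed unit $v$, the variable $\phi_i(X,v)$ is dominated by $|\langle X,v\rangle|$, so it is subgaussian with an absolute constant. Its sample mean therefore deviates by more than $10^{-5}$ with probability at most $2e^{-cN}$. A union bound over $i$ and over a $10^{-5}$-net of the sphere, of size $e^{O(n)}$, gives the second bound for unit vectors. Positive homogeneity gives it for all $v$.

Fix a sample satisfying (6). Let $J$ be the diagonal matrix with $J_{ii}=(10\,\hat{\mathbb E}|X_i|)^{-1}$, so that $\|J-I\|\le0.002$. Let the $z_j$ be the sampled vectors multiplied by $10J$. Every claim except the lower bound on $\chi$ is now immediate.

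For that bound, let $\|v\|=1$. Changing the sign of $v$ if necessary, write $v=ae_i+w$ with $a=\|v\|_\infty$ and $w_i=0$. Then $\|w\|=\theta(v)$.

If $a\le1/2$, then (5) and (6) give

$$\chi(v)\ge\bar\chi(Jv)-0.002\ge1.19-0.002\sqrt{10}-0.002>1.05.$$

If $a>1/2$, we use the pointwise inequality

$$|\langle X,Jv\rangle|\ge aJ_{ii}|X_i|+\phi_i(X,Jw).$$

Since $X_i$ is independent of $\langle X,Jw\rangle$, we have $10\,\mathbb E\phi_i(X,Jw)=0.9\,\bar\chi(Jw)$. By (5) and (6),

$$\chi(v)\ge a+(0.9/\sqrt2-0.001)\|Jw\|\ge a+0.63\,\theta(v).$$

Finally, $1-a=\theta(v)\sqrt{(1-a)/(1+a)}\le0.58\,\theta(v)$. ∎

**Lemma C.2.** *There are constants $c_1>0$ and $D_0$ such that the following holds whenever $D\ge D_0$ divides $n$. Some $B\in\{0,\pm1\}^{n\times n}$ has exactly $D$ nonzero entries in each row and column, has $\|B\|\le D/4$, and satisfies*

$$\|B-S\|_*\ge\tfrac12c_1n\sqrt D\qquad\text{whenever }\ \mathrm{nnz}(S)\le\tfrac12c_1nD.$$

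*Proof.* Let $B_0$ be a uniformly random $D\times D$ sign matrix. For a set $\Omega$ of at most $D^2/2$ positions, let $F_\Omega(B_0)$ be the nuclear norm distance from $B_0$ to the matrices supported on $\Omega$. This function is convex, and it is $\sqrt D$-Lipschitz in the Frobenius norm.

Let $T$ be $B_0$ with the entries in $\Omega$ set to zero. For $S$ supported on $\Omega$ we have $\langle B_0-S,T\rangle\ge D^2/2$. So $F_\Omega\ge D^2/(2\|T\|)$, and by (F3) the median of $F_\Omega$ is at least $D^{3/2}/(2C_1)$. By (F2),

$$\mathbb P\big(F_\Omega\le D^{3/2}/(4C_1)\big)\le4e^{-D^2/(256C_1^2)}.$$

There are at most $(e/c_1)^{c_1D^2}$ sets $\Omega$ of size at most $c_1D^2$. For small $c_1$ and large $D_0$, a union bound and (F3) give a matrix $B_0$ with $\|B_0\|\le D/4$ such that $\|B_0-S\|_*\ge c_1D^{3/2}$ whenever $\mathrm{nnz}(S)\le c_1D^2$.

Let $B$ be block diagonal with $n/D$ copies of $B_0$. If $\mathrm{nnz}(S)\le c_1nD/2$, then at least half of the diagonal blocks of $S$ have at most $c_1D^2$ nonzero entries. The nuclear norm of a matrix is at least the sum of the nuclear norms of its diagonal blocks, which gives the claim. ∎

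**The training set.** Let $n\ge D\ge D_0$ be powers of two. Let $H$ be an $n\times n$ Hadamard matrix with rows $h_j\in\{\pm1\}^n$, and put

$$G=\begin{pmatrix}I&B/D\\B^T/D&I\end{pmatrix},\qquad Q=\frac{H\oplus H}{\sqrt n},\qquad\tau=\sqrt{200n}.$$

The matrix $Q$ is orthogonal. The eigenvalues of $G$ lie in $[3/4,5/4]$, so $\|G^{-1/2}-I\|\le1/4$.

The inputs have the form $(QG^{1/2}\xi,t)\in\mathbb R^{2n+1}$, where $\xi=(\xi',\xi'')\in\mathbb R^n\times\mathbb R^n$.

- The $4n$ positive inputs have $\xi=\pm(h_j,0)$ or $\pm(0,h_j)$, and $t=0$. Their squared norms equal $n$.
- The $8N$ negative inputs have $\xi=\pm(z_j,0)$ or $\pm(0,z_j)$, and $t=\pm\tau$, with all choices of signs. Their squared norms are at most $321n$.

Each input will be rescaled below. In terms of the unscaled inputs, define

$$\mathcal L(g)=\frac1n\sum_{x\text{ positive}}g(x)-\frac1{20N}\sum_{x\text{ negative}}g(x).$$

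**One neuron.** For a first-layer row $(w,b)\in\mathbb R^{2n}\times\mathbb R$, put $v=(v',v'')=G^{1/2}Q^Tw$. The neuron computes $\rho(\langle v,\xi\rangle+bt)$. The value of $\mathcal L$ on this function is

$$\psi(v,b)=\pi(v')+\pi(v'')-\tfrac1{10}\big(\chi_b(v')+\chi_b(v'')\big),$$

where

$$\pi(v')=\frac1n\sum_j|\langle h_j,v'\rangle|,\qquad\chi_b(v')=\frac1N\sum_j\max\{|\langle z_j,v'\rangle|,\tau|b|\}.$$

By Cauchy–Schwarz, $\pi(v')\le\|v'\|$, and clearly $\pi(e_i)=1$.

Let $\bar v$ be obtained from $v$ by keeping one entry of largest magnitude in each half, and put $\Delta(v)=\|v-\bar v\|$. We claim that

$$\psi(v,b)^2\le1.62\|v\|^2+8nb^2-\tfrac1{200}\|v\|\,\Delta(v). \tag{7}$$

Suppose first that $\psi\ge0$. Since $\chi_b\ge\chi$, Lemma C.1 gives $\psi\le0.9\sqrt2\|v\|-\Delta(v)/200$. Multiplying this by $\psi\le0.9\sqrt2\|v\|$ proves (7).

Suppose next that $\psi<0$. Lemma C.1 gives $\chi_b(v')^2\le16\|v'\|^2+\tau^2b^2$, and likewise for $v''$. So $\psi^2\le0.32\|v\|^2+8nb^2$. This implies (7) because $\Delta(v)\le\|v\|$.

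The loss in (7) is linear in $\Delta(v)$, and this is the source of the exponent in $\delta^{-2}$.

**The unpruned network.** The network $f$ has the following neurons.

- For every nonzero entry $B_{ij}$, it has the two neurons with $v=\pm(e_i,B_{ij}e_j)/\sqrt{2D}$ and $b=0$. Each has $\psi=1.8/\sqrt{2D}$.
- It has two further neurons with $v=0$ and $b=\pm1/\sqrt2$. Each has $\psi=-2\sqrt n$.

These satisfy $\sum vv^T=G$, $\sum b^2=1$ and $\sum bv=0$. Hence $W_1^TW_1=I$. Give each neuron the output weight $\psi/\Gamma$, where

$$\Gamma^2=\sum\psi^2=3.24n+8n.$$

Then $\Pi(f)=1$ and $\mathcal L(f)=\Gamma$. At the input with parameters $(\xi,t)$,

$$\Gamma f=\frac{0.9}D\sum_{B_{ij}\ne0}|\xi'_i+B_{ij}\xi''_j|-\sqrt{2n}\,|t|.$$

This equals $0.9n$ at positive inputs, and is at most $9.9n-20n$ at negative inputs. Comparing with the norms of the inputs gives $yf(x)\ge\|x\|/7$ in both cases. Rescale each input by a positive factor so that $yf(x)=1/7$. The resulting training set lies in the unit ball, and $\gamma(f)=1/7$.

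**A competing network.** Let $g(x)=u^T\rho(U_1x)$ have margin at least $(1-\delta)/7$. By homogeneity we may assume that $\|u\|=\|U_1\|=1$. Homogeneity also gives $yg(x)\ge(1-\delta)yf(x)$ at every unscaled input. Hence $\mathcal L(g)\ge(1-\delta)\Gamma$.

From now on, sums run over the neurons of $g$. Since $\|U_1\|=1$,

$$R:=G-\sum vv^T\succeq0,\qquad\sum b^2\le1.$$

Cauchy–Schwarz, (7) and $\operatorname{tr}G=2n$ give

$$(1-\delta)^2\Gamma^2\le\sum\psi(v,b)^2\le\Gamma^2-1.62\operatorname{tr}R-\tfrac1{200}\sum\|v\|\,\Delta(v).$$

It follows that

$$\operatorname{tr}R+4\sum\|v\|\,\Delta(v)\le1600\,\delta\,\Gamma^2\le18000\,\delta n. \tag{8}$$

Call a neuron *good* if $v\ne0$ and $\Delta(v)\le\|v\|/4$.

**There are many good neurons.** Every neuron satisfies $\|vv^T-\bar v\bar v^T\|_*\le2\|v\|\Delta(v)$. Every neuron that is not good satisfies $\|vv^T\|_*\le4\|v\|\Delta(v)$. Since $\|R\|_*=\operatorname{tr}R$, (8) gives

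$$\Big\|G-\sum_{\text{good}}\bar v\bar v^T\Big\|_*\le18000\,\delta n.$$

Let $S$ be the upper right block of this sum over good neurons. Each good neuron contributes at most one entry to $S$, and

$$\|B-DS\|_*\le18000\,\delta nD.$$

If $\delta\sqrt D<c_1/36000$, then Lemma C.2 shows that there are more than $c_1nD/2$ good neurons.

**Every good neuron has many weights.** For a good neuron, $w=QG^{-1/2}v$ satisfies

$$\|w-Q\bar v\|\le\|v\|/4+\Delta(v)\le\|v\|/2.$$

Within each half, the entries of $Q\bar v$ have equal magnitude. If $w$ had at most $n/2$ nonzero entries, it would vanish on at least half of the coordinates of each half. This would give

$$\|w-Q\bar v\|^2\ge\tfrac12\|\bar v\|^2\ge\tfrac{15}{32}\|v\|^2,$$

a contradiction. We conclude that

$$\mathrm{nnz}(U_1)\ge c_1n^2D/4\qquad\text{whenever }\ \delta\sqrt D<c_1/36000.$$

**Choice of parameters.** Suppose that $\min\{m,\delta^{-2}\}$ exceeds a sufficiently large absolute constant. Let $n$ be the largest power of two with $(4+8C_2)n\le m$. Let $D\le n$ be the largest power of two with $\delta\sqrt D<c_1/36000$. Then $n\ge cm$, $D\ge c\min\{m,\delta^{-2}\}$ and $D\ge D_0$. Repeating samples to reach exactly $m$ proves the theorem in this case.

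In the remaining case, a lower bound of $cm^2$ suffices. Take a power of two $n$ with $4n\le m<8n$. Use the inputs $\pm e_a\in\mathbb R^{2n}$, labelled $+1$ for $a\le n$ and $-1$ otherwise. Let $W_1$ consist of the blocks $Q/\sqrt2$ and $-Q/\sqrt2$. Give a neuron the output weight $1/(2\sqrt n)$ if it reads the first half of the input, and $-1/(2\sqrt n)$ otherwise. This network has margin $1/\sqrt8$.

A competitor with $\|u\|=\|U_1\|=1$ has rows $w_\nu$ of norm at most 1. Therefore

$$4n\,\gamma(g)\le\sum_a|g(e_a)+g(-e_a)|\le\sum_\nu|u_\nu|\,\|w_\nu\|_1\le\sqrt{\mathrm{nnz}(U_1)}.$$

For $\delta\le1/2$ this gives $\mathrm{nnz}(U_1)\ge n^2/2$. ∎

### D. Proof of Theorem 4.3

We reuse $B$, $G$ and $Q$ from Appendix C, with $D=n$ and $4n\le m<8n$, and we drop the coordinate $t$. The inputs are the unit vectors $\pm x_a$, where $x_a=QG^{1/2}e_a$ for $1\le a\le2n$.

The first layer of $f$ has the neurons $v=\pm(e_i,B_{ij}e_j)/\sqrt{2n}$. Any further hidden layers are identities. The last layer has norm 1 and maps the span of the $4n$ activation vectors isometrically into $\mathbb R^{4n}$. Thus $\Pi(f)=1$.

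Each activation vector has squared norm $1/2$. Two distinct inputs whose indices lie in the same half of $\{1,\dots,2n\}$ have activations with disjoint supports. Their outputs are therefore at distance 1.

Rescale the layers of $g$ so that $\|U_1\|=1$. The part of $g$ that follows $z(x)=\rho(U_1x)$ is then 1-Lipschitz. Hence

$$\|U_1x_a\|=\|z(x_a)-z(-x_a)\|\ge1,$$

and equality must hold. So the positive semidefinite matrix $G-\sum vv^T$ has zero diagonal, which gives $\sum vv^T=G$.

For $a\ne a'$ in the same half, summing over the four choices of signs gives

$$4\le\sum_{\pm,\pm}\|z(\pm x_a)-z(\pm x_{a'})\|^2=4-2\sum|v_a|\,|v_{a'}|.$$

Thus every neuron of $g$ has at most one nonzero entry in each half of $v$, and every neuron with $v\neq0$ is good. The upper right block of $G$ has $n^2$ nonzero entries, and each neuron contributes to at most one of them. So there are at least $n^2$ good neurons. By Appendix C, each has more than $n/2$ weights. ∎

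### E. Proofs of Theorems 5.1 and 5.2

**Theorem 5.1.** Take a maximal subset of $\mathcal X$ whose pairwise distances exceed $\epsilon$. It has at most $(2C_M/\epsilon)^k$ points, and every point of $\mathcal X$ lies within $\epsilon$ of it. Apply Theorem 3.1 to each layer, taking $\mathcal V$ to be the span of that layer's inputs at these points.

By induction on the layers, $g$ and $f$ agree at these points. Both networks are $\Pi(f)$-Lipschitz, which gives the error bound. ∎

**Theorem 5.2.** Inputs with different labels are at least $\gamma$ apart, and $\mathcal X$ lies in a ball of radius $C_M$. So $\gamma\le2C_M$, and the covering bound applies at radius $\gamma/8$.

Take a maximal subset of the training inputs whose pairwise distances exceed $\gamma/4$. It has at most $M$ points. Apply Theorem 4.1 to it with $\delta=1/4$. This gives a network $g$ of the stated size, with $o_g/\Pi(g)\ge3\gamma/4$ on the subset. Every training input is within $\gamma/4$ of a point of the subset, and shares its label because $f$ has margin $\gamma$. Since $o_g/\Pi(g)$ is 1-Lipschitz, $\gamma(g)\ge\gamma/2$.

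For the converse, use Theorem 4.2 with $\delta=1/2$, and let $\mathcal X$ be the set of training inputs. A set of at most $m$ points in the unit ball is $C_M$-regular of dimension $k$ with $C_M=m^{1/k}$. Since $1/7\le\gamma\le1$, we have $d_0\le m\le M$ and $m^2\ge(C_M/(7\gamma))^{2k}$. ∎

## References

[1] K. Pitas, M. Davies, P. Vandergheynst. Revisiting hard thresholding for DNN pruning. arXiv:1905.08793.

[2] A. Aghasi, A. Abdi, N. Nguyen, J. Romberg. Net-Trim: convex pruning of deep neural networks with performance guarantee. NeurIPS, 2017.

[3] J. Sokolić, R. Giryes, G. Sapiro, M. Rodrigues. Robust large margin deep neural networks. IEEE Trans. Signal Processing, 2017.

[4] P. Bartlett, D. Foster, M. Telgarsky. Spectrally-normalized margin bounds for neural networks. NeurIPS, 2017.

[5] C. Baykal, L. Liebenwein, I. Gilitschenski, D. Feldman, D. Rus. Data-dependent coresets for compressing neural networks with applications to generalization bounds. ICLR, 2019.

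[6] H. El Cheairi, D. Gamarnik, R. Mazumder. Theoretical compression bounds for wide multilayer perceptrons. arXiv:2512.06288.

[7] H.-Y. Wang, M. Wang, L. Ziyin. Width-independent compressibility of deep neural networks. arXiv:2608.21752.

[8] A. Jacot, E. Golikov, C. Hongler, F. Gabriel. Feature learning in $L_2$-regularized DNNs: attraction/repulsion and sparsity. NeurIPS, 2022.

[9] S. Bubeck, Y. Li, D. Nagaraj. A law of robustness for two-layers neural networks. COLT, 2021.

[10] S. Bubeck, M. Sellke. A universal law of robustness via isoperimetry. NeurIPS, 2021.

[11] V. Braverman, R. Krauthgamer, A. Krishnan, S. Sapir. Near-optimal entrywise sampling of numerically sparse matrices. arXiv:2011.01777.

[12] L. C. Lau, R. Wang, H. Zhou. Spectral sparsification by deterministic discrepancy walk. SOSA, 2025.

[13] E. Anand. Directed singular-value sparsifiers with $O(n\log n/\varepsilon^2)$ arcs. arXiv:2611.14342.

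[14] C. Babecki, S. Steinerberger, R. Thomas. Spectrahedral geometry of graph sparsifiers. arXiv:2306.06204.

[15] V. Reis, T. Rothvoss. Linear size sparsifier and the geometry of the operator norm ball. SODA, 2020.

[16] V. Reis, T. Rothvoss. Vector balancing in Lebesgue spaces. Random Structures & Algorithms, 2023. arXiv:2007.05634.

[17] R. Kyng, K. Luh, Z. Song. Four deviations suffice for rank 1 matrices. Advances in Mathematics, 2020.

[18] J. Batson, D. Spielman, N. Srivastava. Twice-Ramanujan sparsifiers. SIAM J. Computing, 2012.

[19] A. Andoni, J. Chen, R. Krauthgamer, B. Qin, D. Woodruff, Q. Zhang. On sketching quadratic forms. ITCS, 2016.

[20] D. Spielman, H. Wang, J. Wright. Exact recovery of sparsely-used dictionaries. COLT, 2012.

[21] N. Linial, A. Shraibman. Learning complexity vs communication complexity. Combinatorics, Probability and Computing, 2009.

[22] S. Szarek. On the best constants in the Khinchin inequality. Studia Mathematica, 1976.

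[23] M. Talagrand. Concentration of measure and isoperimetric inequalities in product spaces. Publ. Math. IHÉS, 1995.

[24] R. Vershynin. High-Dimensional Probability. Cambridge University Press, 2018.

[25] L. Lovász, J. Spencer, K. Vesztergombi. Discrepancy of set-systems and matrices. European J. Combinatorics, 1986.
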